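\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\CWF}{\mathbb{CWF}_{\alpha,G,x_0}}
\newcommand{\WFL}{\mathbb{WF}L_{\alpha,x_0}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Change of measure for coupled W-F diffusions]{A moment proof of the change of measure for coupled Wright-Fisher diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60J60; secondary 60H10, 65C30, 92D10}

\begin{abstract}
This paper gives an elementary proof of the theorem of García-Pareja, Hult and Koski that underlies exact simulation of the coupled Wright-Fisher diffusion. The theorem gives the density of this diffusion with respect to independent neutral Wright-Fisher diffusions. Its known proof rests on Novikov's criterion, Girsanov's theorem and uniqueness in law for a degenerate stochastic differential equation. We use none of these. One bounded martingale shows that the mixed moments of a solution, weighted by the reciprocal of the claimed density, do not depend on the selection parameters. The theorem follows on setting those parameters to zero, and uniqueness in law comes out as a consequence.
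\end{abstract}

\maketitle

\section{Introduction}

A diffusion can be sampled by rejection, without discretization error, when its law has a tractable density with respect to a process that one already knows how to sample. Beskos and Roberts \cite{BR} developed this idea for Brownian candidates, see also \cite{BPR}. Jenkins and Spanò \cite{JS} showed how to draw neutral Wright-Fisher diffusions exactly and used them as candidates for one-dimensional models with selection.

García-Pareja, Hult and Koski \cite{GHK} carried the method over to the coupled Wright-Fisher diffusion of Aurell, Ekeberg and Koski \cite{AEK}, in which several loci interact through selection. Their main result, \cite[Theorem 4.1]{GHK}, expresses the required density through a bounded function of the endpoints and the time integral of a bounded function of the state. It has since been applied to likelihood estimation \cite{GN}.

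The proof in \cite{GHK}, which is the only one we know of, changes the drift of the neutral process by means of Novikov's criterion and Girsanov's theorem. This yields some solution of the coupled equation. To identify its law with the target one also needs uniqueness in law. That is not covered by the standard Lipschitz or elliptic theory, because the diffusion matrix degenerates at the boundary. In \cite{AEK} it is obtained by another change of drift, which reduces it to uniqueness for the neutral model.

The contribution of this paper is to replace that chain of results by one calculation. Neutral uniqueness has a short classical proof by moments. We observe that the same few lines, with a weight inserted, prove the whole theorem. The tools are Itô calculus with bounded integrands, the exponential of a matrix and the Weierstrass approximation theorem. No result of \cite{GHK} or \cite{AEK} is used.

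The ingredients are not new. The moment argument is that of Filipović and Larsson \cite[Theorem 3.1 and Corollary 3.2]{FL} for polynomial diffusions, see also \cite{CKT} and, for Wright-Fisher diffusions, \cite{Eth}. It does not apply to the coupled diffusion as it stands, since the drift is in general cubic. The weight is an exponential martingale of the kind studied by Palmowski and Rolski \cite{PR}. Removing a drift, rather than adding it, is a standard way to prove uniqueness, see \cite[Section 5.3]{KS} and, in population genetics, \cite{ES}. Exponentially tilted polynomials also appear in spectral expansions \cite{SS} and in a recent duality \cite{SJR} for one-locus models with selection. What we have not found in earlier work is the use of weighted moments to identify the density directly, with no change-of-measure theorem in between.

Section \ref{sec:background} defines the model and recalls how the density is used and how it was first derived. Section \ref{sec:moments} introduces the weighted moment formula, and Section \ref{sec:main} states the theorem. All proofs are collected in Section \ref{sec:proofs}.

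\section{Background}\label{sec:background}

This section sets up the model, in the notation of \cite{GHK}, and outlines the existing approach.

\subsection{Coupled Wright-Fisher diffusions}
Consider $L$ loci, with $d_i\geq2$ allele types at locus $i$, and put $n=\sum_{i=1}^L(d_i-1)$. A point $x\in\mathbf{R}^n$ has blocks $x^i=(x^{ij})_{j=1}^{d_i-1}$, and the allele frequencies range over the compact set
$$
\mathcal{X}=\Big\{x\in\mathbf{R}^n:\ x^{ij}\geq0 \text{ for all } i,j,\ \ \sum_{j=1}^{d_i-1}x^{ij}\leq1\text{ for all } i\Big\}.
$$
Let $\overline{x}^i\in\mathbf{R}^{d_i}$ be $x^i$ with the last frequency $1-\sum_jx^{ij}$ appended.

Given mutation rates $\theta^i_1,\ldots,\theta^i_{d_i}>0$ with sum $|\theta^i|$, the mutation drift $\alpha$ and the block diagonal matrix $D=\mathrm{diag}(D^1,\ldots,D^L)$ are
$$
\alpha^{ij}(x)=\tfrac12\big(\theta^i_j-|\theta^i|x^{ij}\big),\qquad
D^i_{jk}(x)=x^{ij}(\delta_{jk}-x^{ik}),\qquad 1\leq j,k\leq d_i-1.
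$$
Selection is specified by a vector $s$ with blocks $s^i=(s^{ij})_{j=1}^{d_i}$ and by a symmetric matrix $H$ with blocks $H^{il}=(h^{il}_{jk})\in\mathbf{R}^{d_i\times d_l}$, where $H^{ii}=0$. They define the fitness potential
\begin{equation}\label{eq:W}
W(x)=\overline{x}^\top s+\tfrac12\overline{x}^\top H\overline{x}
=\sum_{i}(\overline{x}^i)^\top s^i+\sum_{i<l}(\overline{x}^i)^\top H^{il}\overline{x}^l,
\end{equation}
which is written $\overline{V}\circ f$ in \cite{GHK}. With $V=\nabla W$ and $G=DV$, the coupled Wright-Fisher diffusion solves
\begin{equation}\label{eq:sde}
dX_t=[\alpha(X_t)+G(X_t)]\,dt+D^{\frac12}(X_t)\,dB_t,\qquad X_0=x_0\in\mathcal{X},\quad t\in[0,T].
\end{equation}
Throughout, a solution means a weak solution: a continuous adapted $\mathcal{X}$-valued process satisfying \eqref{eq:sde} on a probability space with a filtration $(\mathcal{F}_t)$ and an $n$-dimensional $(\mathcal{F}_t)$-Brownian motion $B$. Its law is a measure on $C([0,T],\mathcal{X})$. We assume neither uniqueness nor the Markov property.

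The density is written in \cite{GHK} in terms of the constants
\begin{gather*}
K_s^{ij}=s^{ij}-s^{id_i},\qquad K_l^{ij}=h^{il}_{jd_l}-h^{il}_{d_id_l},\\
K_{lk}^{ij}=h^{il}_{jk}-h^{il}_{jd_l}-h^{il}_{d_ik}+h^{il}_{d_id_l}.
\end{gather*}
These are just the coefficients of $W$, as the next proposition records. Its first part is an integrated form of \cite[Proposition 2.1]{GHK}. Both parts are proved in Section \ref{sec:proofs}.

\begin{prop}\label{prop:potential}
For all $x\in\mathbf{R}^n$,
\begin{equation}\label{eq:expansion}
W(x)=W(0)+\sum_{i=1}^L\sum_{j=1}^{d_i-1}\Big(K_s^{ij}+\sum_{l=1}^LK_l^{ij}+\sum_{l=i+1}^L\sum_{k=1}^{d_l-1}K^{ij}_{lk}x^{lk}\Big)x^{ij}.
\end{equation}
Moreover, every continuous semimartingale $X$ with $d\langle X\rangle_t=D(X_t)\,dt$ satisfies
\begin{equation}\label{eq:chain}
dW(X_t)=V(X_t)\cdot dX_t.
\end{equation}
\end{prop}

\subsection{Overview of the existing approach}
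Suppose that the target law has density $\exp\{A(X_0,X_T)-\int_0^T\phi(X_t)\,dt\}$ with respect to the candidate law, with $A\leq A^+$ and $C^-\leq\phi\leq C^+$. A candidate path may then be accepted with probability
$$
\exp\{A(X_0,X_T)-A^+\}\exp\Big\{-\int_0^T(\phi(X_t)-C^-)\,dt\Big\}.
$$
The second factor is the chance that a unit-rate Poisson process on the rectangle $[0,T]\times[0,C^+-C^-]$ avoids the region under the graph of $\phi(X_t)-C^-$. The decision therefore requires the candidate at finitely many times only \cite{BPR}.

To obtain such a density, the authors of \cite{GHK} start from the neutral process and reweight it by a stochastic exponential. They construct a Brownian motion for the new measure and recognize \eqref{eq:sde}. The stochastic integral in the exponent is then evaluated coordinate by coordinate. Below we start instead from a solution of \eqref{eq:sde}, and only compute expectations under its own probability measure.

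\section{Moments of the candidate and target processes}\label{sec:moments}

The candidate consists of $L$ independent neutral Wright-Fisher diffusions,
\begin{equation}\label{eq:neutral}
dX^i_t=\alpha^i(X^i_t)\,dt+(D^i)^{\frac12}(X^i_t)\,dB^i_t,\qquad X^i_0=x_0^i,\quad i=1,\ldots,L.
\end{equation}
Realized on the product of their probability spaces, they form a solution of \eqref{eq:sde} with $s=0$ and $H=0$. The associated differential operator is
$$
\mathcal{L}p=\alpha\cdot\nabla p+\tfrac12\tr(D\nabla^2p).
$$
Since $\alpha$ is affine and $D$ is quadratic, $\mathcal{L}$ does not raise the degree of a polynomial. It thus acts as a matrix on the polynomials of any bounded degree, and we may define
$$
P_tp=e^{t\mathcal{L}}p=\sum_{k\geq0}\frac{t^k}{k!}\mathcal{L}^kp.
$$
This is a polynomial in $x$ whose coefficients are smooth in $t$, and $\partial_tP_tp=\mathcal{L}P_tp$. The definition involves neither $s$ nor $H$.

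For general $s$ and $H$, put
\begin{equation}\label{eq:phi}
\phi(x)=\tfrac12\big[V(x)^\top D(x)V(x)+2V(x)^\top\alpha(x)\big]
\end{equation}
and define the weight
\begin{equation}\label{eq:Z}
Z_t=\exp\Big\{W(X_0)-W(X_t)+\int_0^t\phi(X_r)\,dr\Big\},\qquad t\in[0,T].
\end{equation}
It is a positive continuous function of the path, and it is bounded because $\mathcal{X}$ is compact. With this weight, the moments of the target obey the neutral recursion.

\begin{lem}\label{lem:moment}
Let $X$ be any solution of \eqref{eq:sde}. For every polynomial $p$ and all $0\leq a\leq b\leq T$,
\begin{equation}\label{eq:moment}
\E[Z_b\,p(X_b)\mid\mathcal{F}_a]=Z_a\,(P_{b-a}p)(X_a).
\end{equation}
\end{lem}

The proof is given in Section \ref{sec:proofs}. When $s=0$ and $H=0$ we have $Z\equiv1$, and \eqref{eq:moment} is the moment formula of \cite{FL}.

\section{Change of measure for coupled Wright-Fisher diffusions}\label{sec:main}

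We can now state the result of García-Pareja, Hult and Koski in full.

\begin{thm}[{\cite[Theorem 4.1]{GHK}}]\label{thm:main}
Let $\CWF$ be the law of a solution of \eqref{eq:sde}, and let $\WFL$ be the joint law of independent solutions of \eqref{eq:neutral}. These laws are equivalent, and
\begin{equation}\label{eq:RN}
\frac{d\CWF}{d\WFL}=\exp\{A(X_0,X_T)\}\exp\Big\{-\int_0^T\phi(X_t)\,dt\Big\},
\end{equation}
where $\phi$ is given by \eqref{eq:phi} and
\begin{multline}\label{eq:A}
A(x,y)=\sum_{i=1}^L\sum_{j=1}^{d_i-1}\bigg(\Big(K_s^{ij}+\sum_{l=1}^LK_l^{ij}\Big)(y^{ij}-x^{ij})\\
+\sum_{l=i+1}^L\sum_{k=1}^{d_l-1}K^{ij}_{lk}\,(y^{ij}y^{lk}-x^{ij}x^{lk})\bigg).
\end{multline}
Under either law, $A(X_0,X_T)=\int_0^TV(X_t)\cdot dX_t$ almost surely. Furthermore, there are constants $A^\pm$ and $C^\pm$ such that $A^-\leq A\leq A^+$ on $[0,1]^n\times[0,1]^n$ and $C^-\leq\phi\leq C^+$ on $[0,1]^n$.
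\end{thm}

As in \cite{GHK}, the statement concerns given solutions, and we do not reprove their existence, for which see \cite{AEK}. Our proof applies to every solution. Hence \eqref{eq:RN} also shows that \eqref{eq:sde} has uniqueness in law, for every starting point in $\mathcal{X}$, including those on the boundary.

The proof uses little of the particular model. The drift $\alpha$ only has to be affine, so parent-dependent mutation is allowed. Formula \eqref{eq:RN} also holds for any $W\in C^2(\mathbf{R}^n)$, with $A(x,y)=W(y)-W(x)$ and with $\frac12\tr(D\nabla^2W)$ added to $\phi$, because equation \eqref{eq:dZ} below is then unchanged. The added term vanishes whenever $W$ is affine in each block $x^i$, which covers haploid interactions among any number of loci.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:potential}]
Substitute $\overline{x}^i=e_{d_i}+\sum_{j<d_i}x^{ij}(e_j-e_{d_i})$ in \eqref{eq:W}, where the $e_j$ are standard basis vectors. The coefficient of $x^{ij}$ is
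$$
(e_j-e_{d_i})^\top\Big(s^i+\sum_lH^{il}e_{d_l}\Big)=K_s^{ij}+\sum_lK_l^{ij}.
$$
For $i<l$, the coefficient of $x^{ij}x^{lk}$ is $(e_j-e_{d_i})^\top H^{il}(e_k-e_{d_l})=K^{ij}_{lk}$. No other nonconstant monomial occurs, which proves \eqref{eq:expansion}.

In particular, the diagonal blocks of $\nabla^2W$ vanish. Since $D$ is block diagonal, $\tr(D\nabla^2W)=0$, and Itô's formula reduces to \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Let $u(t,x)=(P_{b-t}p)(x)$, so that $\partial_tu+\mathcal{L}u=0$. All functions below are evaluated along $(t,X_t)$. Write $dM=D^{\frac12}dB$, so that
$$
dX=(\alpha+DV)\,dt+dM,\qquad d\langle M\rangle=D\,dt.
$$
By \eqref{eq:chain} and \eqref{eq:phi},
$$
d\log Z=-V\cdot dX+\phi\,dt=-V\cdot dM-\tfrac12V^\top DV\,dt.
$$
Itô's formula now gives
\begin{equation}\label{eq:dZ}
dZ=-Z\,V\cdot dM,\qquad du=(\nabla u)^\top DV\,dt+\nabla u\cdot dM.
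\end{equation}
In the product rule, the covariation $d\langle Z,u\rangle=-Z(\nabla u)^\top DV\,dt$ cancels the drift of $Z\,du$, and we are left with
$$
d(Zu)=Z\,(\nabla u-uV)\cdot D^{\frac12}dB.
$$
The integrand is bounded on $[0,b]$, so $Z_tu(t,X_t)$ is a martingale. Its values at $t=a$ and $t=b$ give \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:expansion}, $A(x,y)=W(y)-W(x)$. By \eqref{eq:chain}, it follows that $A(X_0,X_T)=\int_0^TV(X_t)\cdot dX_t$ under either law. The bounds hold because $A$ and $\phi$ are polynomials and the cubes are compact. The right side of \eqref{eq:RN} is $1/Z_T$, so it remains to prove the equality of measures
\begin{equation}\label{eq:goal}
Z_T\,d\CWF=d\WFL.
\end{equation}

Fix times $0=t_0<t_1<\cdots<t_m=T$ and polynomials $p_0,\ldots,p_m$. Define polynomials $q_m,\ldots,q_0$ by
$$
q_m=p_m,\qquad q_{k-1}=p_{k-1}\,P_{t_k-t_{k-1}}q_k.
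$$
Let $X$ solve \eqref{eq:sde}. Conditioning successively on $\mathcal{F}_{t_{m-1}},\ldots,\mathcal{F}_{t_0}$, and applying Lemma \ref{lem:moment} at each step, we get
\begin{equation}\label{eq:mixed}
\E\big[Z_T\,p_0(X_{t_0})\cdots p_m(X_{t_m})\big]=q_0(x_0).
\end{equation}
The right side does not depend on $s$ or $H$. For $s=0$ and $H=0$ the weight equals $1$, and $X$ may be taken to be the candidate process. The two finite measures in \eqref{eq:goal} therefore give the same integral to every product $p_0(X_{t_0})\cdots p_m(X_{t_m})$.

Such products span the polynomials on the compact set $\mathcal{X}^{m+1}$, and these are dense in $C(\mathcal{X}^{m+1})$ by the Weierstrass theorem. Hence the two measures have the same finite-dimensional marginals, and so they are equal. This proves \eqref{eq:goal}. Since $Z_T>0$, the laws are equivalent and \eqref{eq:RN} holds.
\end{proof}

\end{document}
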